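# The Critical Ridge Exponent of Kernel Optimal Scoring with Gaussian Noise Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider two-group kernel optimal scoring with a gaussian kernel of fixed bandwidth $\sigma$, and ask how small the ridge parameter $\gamma$ can be. We assume that bounded, continuous signal features separate the groups with a margin, and that any other features are independent $N(0,\nu^2)$ noise. Without noise features, the squared-error risk is controlled for all $\gamma\ge n^{-A}$, whatever the value of $A$. With one or more noise features, this remains true for
$$A<A^*=\frac{\omega}{2}\log\frac{\omega+1}{\omega-1},\qquad \omega=\sqrt{1+8\nu^2/\sigma^2}.$$
The exponent is sharp. For every $A>A^*$ and a Baire-generic signal distribution, the risk at $\gamma=n^{-A}$ grows polynomially along a subsequence. Generalized cross-validation (GCV) over a grid with smallest value $n^{-A}$ has the same transition, and for large $A$ it fails for every signal distribution in the model. This justifies, for the squared-error risk, a conjecture of Lapanowski and Gaynanova that noise features cause GCV to fail. The misclassification error still tends to zero.

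## 1 Introduction

Kernel optimal scoring (KOS) performs discriminant analysis by regressing group scores on centered kernel features with a ridge penalty $\gamma$. Lapanowski and Gaynanova [10] bound its expected risk by its empirical risk, and their work leaves two questions open.

First, their bound is stated for a ball of radius $\tau$ and is informative only if $\tau^6\lesssim n$. With $\tau=\gamma^{-1/2}$ this means $\gamma\gtrsim n^{-1/3}$, whereas the Stabilization rule they recommend selects $\gamma$ of order $1/n$. It is not known how far the guarantee extends.

Second, they observe that generalized cross-validation (GCV) selects smaller values than Stabilization and performs worse. They conjecture that noise features are responsible, and note that a formal justification is missing [10, Section 5.2].

We study both questions for a fixed gaussian kernel, in a class of models that contains the one from their GCV experiment. The groups are separated by a margin, and the noise features are independent and gaussian.

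The answer depends on the centering step of KOS, which amounts to an unpenalized intercept. Constants only just fail to belong to the gaussian reproducing kernel Hilbert space. As a result, the intercept can be nearly as large as $\gamma^{-1/2}$, with the kernel part of the fit cancelling it on the data. The cancellation breaks down in the tails of a noise feature, and we find the exact exponent at which this starts to affect the risk.

For this class of models, our contributions are: (i) a risk bound for all $\gamma\ge n^{-A}$ with $A<A^*$; (ii) a matching lower bound, along a subsequence, for generic signal distributions; (iii) a proof that removing the centering restores consistency for $A<2$; and (iv) a proof that one noise feature can turn GCV from risk consistent to divergent.

### 1.1 Related Work

For kernel ridge regression without an intercept, leave-one-out bounds reach $\gamma$ of order $1/n$ [18]. When the regression function lies in the Hilbert space, the bound of [13] remains informative down to about $n^{-2}$. Neither gives a threshold for the centered estimator. High-leverage points are known to make constrained least squares suboptimal on specially constructed distributions [17]. Other drawbacks of the gaussian kernel are surveyed in [9].

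GCV [8] is asymptotically optimal for in-sample loss under homoscedastic noise [11]. For kernel ridge regression, it estimates the test error uniformly in the ridge parameter under spectral and concentration conditions on the kernel [12]. Known failures involve heteroscedastic noise [1], dependent samples [2], or early-stopped gradient descent [14]. A tendency of GCV to select the smallest ridge on noiseless data is reported in [16]. To our knowledge, divergence of the GCV-tuned risk caused by a single irrelevant feature has not been proved before.

Our comparison of empirical and population norms follows the approach of [5]. We also use the Remez inequality of [4] and the dilated Chebyshev polynomials of Dolph [7].

### 1.2 Notation

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm under the law of the features, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for their empirical versions. The kernel is $k(x,x')=\exp(-\|x-x'\|_2^2/\sigma^2)$ with $\sigma$ fixed, and its Hilbert space is $\mathcal H$. The kernel matrix is $\mathbf K$ and the centering matrix is $\mathbf C$. An event holds *with high probability* (w.h.p.) if its probability tends to one.

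## 2 Kernel Optimal Scoring

### 2.1 The Estimator and Its Risk

Let $(x_i,y_i)$, $i\le n$, be i.i.d., where $x_i\in\mathbb R^p$ and $y_i\in\mathbb R^2$ is the group indicator. Let $n_k$ and $\pi_k$ be the group sizes and prior probabilities. The sample and population scores are
$$\hat\theta=\big(\sqrt{n_2/n_1},\,-\sqrt{n_1/n_2}\big)^\top,\qquad \theta^*=\big(\sqrt{\pi_2/\pi_1},\,-\sqrt{\pi_1/\pi_2}\big)^\top .$$
Write $\bar f=n^{-1}\sum_i f(x_i)$. KOS minimizes
$$\frac1n\sum_{i=1}^n\{y_i^\top\hat\theta-f(x_i)+\bar f\}^2+\gamma\|f\|_{\mathcal H}^2\tag{1}$$
over $f\in\mathcal H$, and projects a new point to $P_\gamma(x)=f(x)-\bar f$. The empirical and expected risks are
$$R_{\rm emp}(\gamma)=\frac1n\sum_{i=1}^n\{y_i^\top\hat\theta-P_\gamma(x_i)\}^2,\qquad R(\gamma)=\mathbb E_{(x,y)}\{y^\top\theta^*-P_\gamma(x)\}^2 .$$
As in the theory of [10], we use no feature weights and omit the numerical safeguard $\varepsilon I$.

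### 2.2 Signal and Noise Features

Write $x=(v,z)\in\mathbb R^s\times\mathbb R^q$, with $s\ge1$ and $q\ge0$ fixed. The following assumptions are in force throughout.

**Assumption 1.** The law $\mu$ of $v$ has support $\mathcal V=\mathcal V_1\cup\mathcal V_2$, where $\mathcal V_1$ and $\mathcal V_2$ are disjoint compact sets. A sample is in group $k$ exactly when $v\in\mathcal V_k$. Each $\mathcal V_k$ contains a cube $Q_k$ on which $\mu$ dominates a positive multiple of Lebesgue measure.

**Assumption 2.** The vector $z\sim N(0,\nu^2I_q)$ is independent of $v$, and $\nu>0$.

The smallest achievable risk is then zero. We write $\chi$ for the indicator of $\{v\in\mathcal V_1\}$.

## 3 Error Bounds for Kernel Optimal Scoring

Define
$$\omega=\sqrt{1+8\nu^2/\sigma^2},\qquad \rho=\frac{\omega-1}{\omega+1},\qquad A^*=\frac\omega2\log\frac1\rho .$$
The exponent $A^*$ exceeds one. It tends to one as $\nu/\sigma\to\infty$, and to infinity as $\nu/\sigma\to0$. It does not depend on $\mu$ or on the number of noise features. All proofs are in the Appendix.

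**Theorem 1.** *Let $A>0$, and suppose that $q=0$ or $A<A^*$. There is $c>0$ such that w.h.p.*
$$R(\gamma)\le R_{\rm emp}(\gamma)+n^{-c}\qquad\text{for all }\gamma\ge n^{-A}.$$
*Moreover, $R(\hat\gamma)\to0$ in probability for any data-dependent $\hat\gamma$ that tends to zero in probability and is w.h.p. at least $n^{-A}$.*

The converse needs a condition on the signal. Let $\Sigma_\mu$ be the integral operator of the gaussian kernel on $L^2(\mu)$, and put
$$G_\mu(\gamma)=\langle 1,(\Sigma_\mu+\gamma)^{-1}\chi\rangle .$$

**Definition 1.** The law $\mu$ is *nondegenerate* if $\sup_{\gamma>0}\gamma^b|G_\mu(\gamma)|=\infty$ for every $b\in(0,1/2)$.

**Theorem 2.** *Let $q\ge1$, let $\mu$ be nondegenerate, and let $A>A^*$. There are $\delta>0$ and an infinite sequence of sample sizes along which $R(n^{-A})\ge n^\delta$ w.h.p., while $R_{\rm emp}(n^{-A})\to0$ in probability.*

Every signal distribution can be made nondegenerate by an arbitrarily small change of density.

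**Theorem 3.** *Let $\mu$ satisfy Assumption 1. Among the positive continuous functions $w$ on $\mathcal V$, with the uniform norm, those for which $w\mu/\!\int w\,d\mu$ is nondegenerate form a dense $G_\delta$ set.*

Thus $A^*$ cannot be increased in Theorem 1, for any $\sigma$, $\nu$ or $q\ge1$. The next result shows that the centering is the cause of the failure when $A^*<A<2$.

**Theorem 4.** *Let $q\ge1$ and $0<A<2$. If $\bar f$ is deleted from (1) and from $P_\gamma$, then $R(n^{-A})\to0$ in probability.*

## 4 Ridge Parameter Selection

### 4.1 Stabilization

Let $M=\mathbf{CKC}$. The Stabilization rule of [10] takes $\hat\gamma=t/(1-t)$, where
$$t=\frac n{n-2}\cdot\frac{\|\operatorname{diag}M\|_F^2-n^{-1}\|M\|_F^2}{\|M\|_F^2},$$
clipped to $[0,1]$. Let $k_c$ be the kernel centered under the population law. By the law of large numbers,
$$n\hat\gamma\to \mathbb Ek_c(x,x)^2/\mathbb Ek_c(x,x')^2-1 .$$
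The limit is positive. Indeed, if $l_j$ are the eigenvalues of $k_c$, then $\mathbb Ek_c(x,x')^2=\sum l_j^2<(\sum l_j)^2\le\mathbb Ek_c(x,x)^2$. Since $A^*>1$, Theorem 1 always covers this rule.

### 4.2 Generalized Cross-Validation

Let
$$\mathrm{GCV}(\gamma)=\frac{R_{\rm emp}(\gamma)}{\{1-\mathrm{df}(\gamma)/n\}^2},\qquad \mathrm{df}(\gamma)=1+\operatorname{tr}\{M(M+n\gamma I)^{-1}\}.$$
Let $\hat\gamma$ minimize GCV over any finite grid or compact interval whose smallest point is $n^{-A}$, where $A>0$.

**Theorem 5.** *For this choice, $R_{\rm emp}(\hat\gamma)\to0$ in probability, and the following hold.*

*(a) If $q=0$ or $A<A^*$, then $R(\hat\gamma)\to0$ in probability.*

*(b) If $q\ge1$, $\mu$ is nondegenerate and $A>A^*$, then for some $\delta>0$ we have $R(\hat\gamma)\ge n^\delta$ w.h.p. along an infinite sequence of sample sizes.*

*(c) If $q\ge1$, then for every $\mu$ satisfying Assumption 1 and every $\eta>0$ there is $A_0$ such that, for all $A\ge A_0$,*
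$$\liminf_{n\to\infty}\mathbb P\{R(\hat\gamma)>n^{A^{3/4}}\}\ge1-\eta .$$

Part (c) needs neither nondegeneracy nor a subsequence. Its proof uses a different mechanism, in which the error from approximating $\chi$ plays the role of label noise.

## 5 Application to Simulated Model 1

The GCV experiment in [10] uses two signal features that are uniform on a square with an annulus removed, and two $N(0,1/2)$ noise features. Assumptions 1 and 2 hold. The critical exponent is $A^*\approx1.08$ for $\sigma^2=1$ and $A^*\approx1.14$ for $\sigma^2=2$.

With the noise features deleted, GCV is risk consistent for every $A$. With them present, Theorem 5(c) shows that GCV fails for all large $A$, while Stabilization remains consistent. By Theorems 3 and 5(b), an arbitrarily small perturbation of the uniform density makes GCV fail for every $A>A^*$.

## 6 Discussion

We have determined the polynomial range of ridge parameters over which the risk guarantee for KOS holds in this model, and shown that GCV does not protect against leaving it.

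The results concern the risk $R$ analyzed in [10]. The experiments there measure the misclassification error of sparse KOS, and we do not prove the conjecture for that criterion. In our setting the divergence comes from rare, very large projections. Lemmas 4 and 5 show that the GCV fit is accurate on a set of probability tending to one, so its misclassification error tends to zero.

We leave open the case $A=A^*$, the exact threshold for degenerate signals, and whether the unperturbed law of simulated model 1 is nondegenerate.

## A Reduction and Kernel Expansions

Rescale the features so that $\sigma^2=2$. This does not change $\omega$.

**Reduction.** Let $h_\gamma=f_\gamma+\beta_\gamma$ minimize
$$J_\gamma(f+\beta)=\|\chi-f-\beta\|_n^2+\gamma\|f\|_{\mathcal H}^2$$
over $f\in\mathcal H$ and $\beta\in\mathbb R$. Put $r_\gamma=\chi-h_\gamma$ and $\hat d=\hat\theta_1-\hat\theta_2\ge2$. The sample scores have mean zero, so (1) is ridge regression with a free intercept and $P_\gamma=\hat\theta_2+\hat d\,h_\gamma$. Hence
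$$R_{\rm emp}(\gamma)=\hat d^{\,2}\|r_\gamma\|_n^2,\qquad \big|R(\gamma)^{1/2}-\hat d\,\|r_\gamma\|\big|\le\|\hat\theta-\theta^*\|_\infty=O_P(n^{-1/2}).\tag{2}$$
Comparison with $h=0$ and the normal equations give
$$\|r_\gamma\|_n\le1,\quad \|f_\gamma\|_{\mathcal H}\le\gamma^{-1/2},\quad \beta_\gamma=\langle1,\chi-f_\gamma\rangle_n,\quad \langle r_\gamma,g\rangle_n=\gamma\langle f_\gamma,g\rangle_{\mathcal H}\ \ (g\in\mathcal H).\tag{3}$$

**The space $\mathcal H$.** The functions $x^\alpha e^{-\|x\|_2^2/2}/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$. Members of $\mathcal H$ vanish at infinity and satisfy $\sup|f|\le\|f\|_{\mathcal H}$. Fixing some coordinates does not increase the norm, and $\mathcal H$ is dense in $L^2$ [6, Chapter 4].

**One noise feature.** Let $\mathsf H_j$ be the orthonormal Hermite functions. Put $\xi=z\sqrt{\omega/(2\nu^2)}$ and $\varphi_j(z)=(\pi\omega)^{1/4}\mathsf H_j(\xi)e^{\xi^2/(2\omega)}$. The $\varphi_j$ are an orthonormal eigenbasis of the kernel under $N(0,\nu^2)$, with eigenvalues $\lambda_j=(1-\rho)\rho^j$ [15, Section 4.3]. Mehler's formula and the Hermite recurrence are
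$$\sum_jt^j\mathsf H_j(\xi)^2=\frac{\exp\{-\xi^2(1-t)/(1+t)\}}{\sqrt{\pi(1-t^2)}},\qquad \xi\varphi_j=\sqrt{\tfrac{j+1}2}\,\varphi_{j+1}+\sqrt{\tfrac j2}\,\varphi_{j-1}.\tag{4}$$
Integrating the Hermite generating function $e^{2\xi t-t^2}$ against $e^{-(1+1/\omega)\xi^2/2}$ gives a multiple of $e^{\rho t^2}$. Therefore, for some $m_0>0$,
$$\mathbb E\varphi_{2i+1}=0,\qquad \mathbb E\varphi_{2i}=m_0\,\rho^i\,2^{-i}\binom{2i}{i}^{1/2}.\tag{5}$$

**Further notation.** Let $\Sigma$ be the integral operator of $k$ under the law of $x$. Put $L=\log n$, $\ell=L/\log L$ and $\gamma_0=n^{-A}$. Fix $B\ge1$ with $\mathcal V\subset[-B,B]^s$, and let
$$\Omega_t=[-B,B]^s\times[-t\sqrt L,t\sqrt L]^q,\qquad \Omega=\Omega_{2\nu}.$$
All samples lie in $\Omega$ w.h.p. Let $\mathcal P(a,b)$ be the space of polynomials of degree at most $a\ell$ in each $v_j$ and at most $bL$ in each $z_j$. Both its dimension and $e^{O(\ell)}$ are $n^{o(1)}$.

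## B Technical Proofs

The constants $c,C,C_1,\dots$ are positive and do not depend on $n$. In Lemmas 1–3, Theorem 9 and the proof of Theorem 5(c), they do not depend on $A$ either. Terms $o(1)$ may depend on all fixed parameters.

Theorems 2 and 5(b) follow from Theorems 6 and 8. Theorems 4 and 8 use Theorem 7, and Theorem 5(c) uses Theorem 9. The lemmas are in Appendix C.

### B.1 Proofs of Theorems 1–5

**Proof of Theorem 1.** Choose $\kappa\in(A/A^*,1)$ if $q\ge1$, and $\kappa=1/2$ otherwise. Let $D$ and $\mathcal F$ be as in Lemma 4. By (3) and Lemma 1, for a suitable degree parameter, every $r_\gamma1_D$ with $\gamma\ge\gamma_0$ is uniformly within $1/n$ of a member of $\mathcal F$. So w.h.p.
$$\|r_\gamma1_D\|\le\|r_\gamma\|_n+n^{-c}\qquad(\gamma\ge\gamma_0).\tag{6}$$
If $q=0$, then $D$ is the whole space.

Let $q\ge1$, $g\in\mathcal H$ and $t\in(0,1)$. For fixed $v$, expand $g(v,\cdot)=\sum_\alpha a_\alpha\varphi_\alpha$ in the tensor basis. Then $\sum a_\alpha^2\rho^{-|\alpha|}\le\|g\|_{\mathcal H}^2$. The Cauchy–Schwarz and Hölder inequalities give
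$$g(v,z)^2\le\Big(\sum a_\alpha^2\Big)^{1-t}\|g\|_{\mathcal H}^{2t}\sum_\alpha\rho^{t|\alpha|}\varphi_\alpha(z)^2 .$$
Integrate over $D^c=\{\|\xi\|_2^2>\kappa\omega L\}$ using (4), and over $v$ using Jensen's inequality:
$$\|g1_{D^c}\|^2\le\|g\|^{2(1-t)}\,\|g\|_{\mathcal H}^{2t}\;n^{-\kappa\omega(1-\rho^t)/(1+\rho^t)+o(1)}.$$
As $t\to0$ we have $\omega(1-\rho^t)/(1+\rho^t)\sim tA^*$, and $\kappa A^*>A$. For a small fixed $t$, it follows that $\|g1_{D^c}\|\le n^{-c}(1+\|g\|)$ whenever $\|g\|_{\mathcal H}^2\le n^{A+o(1)}$.

Apply this to $g=f_\gamma+\beta_\gamma e_N$, with $e_N$ from Lemma 2(a) chosen so that $\|g-h_\gamma\|\le1/n$. We obtain $\|r_\gamma1_{D^c}\|\le n^{-c}(1+\|r_\gamma\|)$. Together with (6), this gives $\|r_\gamma\|\le\|r_\gamma\|_n+n^{-c}$ after decreasing $c$. The first claim follows from (2).

For each fixed $g\in\mathcal H$ we have $\|r_{\hat\gamma}\|_n^2\le\|\chi-g\|_n^2+\hat\gamma\|g\|_{\mathcal H}^2$. By density of $\mathcal H$,
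$$\hat\gamma\to0\text{ in probability}\quad\Longrightarrow\quad\|r_{\hat\gamma}\|_n\to0\text{ in probability}.\tag{7}$$
This proves the second claim. ∎

**Proof of Theorems 2, 5(a) and 5(b).** Lemma 5, with (7) applied to $\gamma_0$, gives $R_{\rm emp}(\hat\gamma)\to0$. Part (a) then follows from Theorem 1.

For (b), take $\delta\le1$ from Theorem 6, and apply Theorem 8 with $\epsilon=\delta/5$. Along the resulting sequence, Lemma 5 gives $|\beta_{\hat\gamma}|\ge\frac12n^{A/2-\epsilon}$ w.h.p. Theorem 6 then gives $1+\|h_{\hat\gamma}\|\ge\frac12n^{4\delta/5}$, and (2) gives $R(\hat\gamma)\ge n^\delta$.

Theorem 2 is the case of a one-point grid. ∎

**Proof of Theorem 3.** The definition of $G_\mu$ extends to finite measures, and $G_{a\mu}(\gamma)=G_\mu(\gamma/a)$ for $a>0$. So normalization is irrelevant. The degenerate weights form a countable union of relatively closed sets
$$\{w:|G_{w\mu}(\gamma)|\le m\gamma^{-b}\text{ for all }\gamma>0\},\qquad m\in\mathbb N,\quad b\in\mathbb Q\cap(0,1/2).$$
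By Baire's theorem, it suffices to show that none contains a ball. Suppose that one does. After replacing $\mu$, we may assume that the center is $w=1$. In this proof, $o(1)$ refers to $\gamma\to0$.

Let $u$ be continuous with $|u|\le1$, and put $F(t)=G_{(1+tu)\mu}(\gamma)$ for $|t|\le1/2$. For a function $a$, let $r_a$ be the residual in the problem
$$\min_{f\in\mathcal H}\int(a-f)^2(1+tu)\,d\mu+\gamma\|f\|_{\mathcal H}^2 .$$
The minimum equals $\gamma\langle a,(\Sigma_{(1+tu)\mu}+\gamma)^{-1}a\rangle$, with the inner product of $L^2((1+tu)\mu)$. Its derivative in $t$ is $\int ur_a^2\,d\mu$. Polarization gives
$$\gamma F'(t)=\int u\,r_1r_\chi\,d\mu .$$
Differentiating the normal equations shows that $-\partial_tr_a$ is the ridge fit of $ur_a/(1+tu)$. Hence $\|\partial_tr_a\|\le C\|r_a\|$. Also $\|r_\chi\|\le C$, and comparison with $e_N$ gives $\|r_1\|^2\le\gamma^{1-o(1)}$. Therefore $|F''|\le\gamma^{-1/2-o(1)}$.

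Put $c=(1/2-b)/4$. Taylor's formula at $t=\gamma^{2c}$ gives, for small $\gamma$ and uniformly in $u$,
$$|F'(0)|\le2m\gamma^{-b}/t+t\gamma^{-1/2-o(1)}\le\gamma^{-1/2+c}.$$
Taking the supremum over $u$, the residuals at $t=0$ satisfy
$$\int|r_1r_\chi|\,d\mu\le\gamma^{1/2+c}.\tag{8}$$

We claim that $\|r_1\|^2\ge\gamma^{1+c}$ along a sequence $\gamma\to0$. Otherwise $\langle1,(\Sigma_\mu+\gamma)^{-1}1\rangle$, whose derivative is $-\|r_1\|^2/\gamma^2$, would stay bounded as $\gamma\to0$. The ridge fits of $1$ would then be bounded in $\mathcal H$, and a weak limit would equal $1$ on $Q_1$. By analyticity it would equal $1$ everywhere, which is impossible in $\mathcal H$.

Let $f$ be the ridge fit of $\chi$. By Lemma 1 with $n=1/\gamma$, the functions $r_1$, $f$ and $1-f$ are within $\gamma^2$ of polynomials of degree $o(\log(1/\gamma))$ on $[-B,B]^s$. One of $|f|$ and $|1-f|$ has supremum at least $1/2$ there. By Lemma 3(a), $|r_\chi|\ge\gamma^{o(1)}$ on three quarters of one of the cubes $Q_k$. Along the sequence above, $|r_1|\ge\gamma^{(1+c)/2+o(1)}$ on three quarters of the same cube. This contradicts (8). ∎

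**Proof of Theorem 4.** Apply Theorem 7 with $\kappa\in(A/2,1)$. By Lemmas 1 and 4, $\|g1_D\|\to0$ in probability. Also, w.h.p.,
$$\|g1_{D^c}\|\le\mathbb P(D^c)^{1/2}\|g\|_{\mathcal H}\le n^{A/2-\kappa+o(1)}\to0 .$$
Density of $\mathcal H$ gives $\|\chi-f^\circ\|\to0$. So the uncentered fit of $\chi$ is consistent. The same argument applies to $1-\chi$, and $y^\top\hat\theta=\hat\theta_1\chi+\hat\theta_2(1-\chi)$. ∎

**Proof of Theorem 5(c).** Throughout, $A$ is large and fixed, and $b=A^{3/4}$.

*Step 1: w.h.p. $\hat\gamma\le n^{-c_0A}$, where $c_0\in(0,1)$ does not depend on $A$.*

By the Weierstrass theorem, some polynomial $u:[-B,B]^s\to[0,1]$ is at least $2/3$ on $\mathcal V_1$ and at most $1/3$ on $\mathcal V_2$. By Hoeffding's inequality, the polynomial $\phi(v)=\mathbb P\{\mathrm{Bin}(m,u(v))>m/2\}$ is within $e^{-m/18}$ of $\chi$ on $\mathcal V$. Take $m=\lfloor A\ell/(2s\deg u)\rfloor$. Lemma 2(b) gives $\|\phi e_N\|_{\mathcal H}^2\le n^{A/2+o(1)}$. Comparing $h_{\gamma_0}$ with $\phi e_N$ and using Lemma 5, we get w.h.p.
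$$\|r_{\hat\gamma}\|_n\le e^{-c_1A\ell}.$$

Now let $a\ge1$ and $\gamma\ge n^{-a}$. By Lemma 1, $h_\gamma$ is within $1/n$ of a polynomial $\tilde h$ of degree at most $Ca\ell$ on $[-B,B]^p$. One of $|\tilde h|$ and $|1-\tilde h|$ has supremum at least $1/2$. By random thinning, the sample w.h.p. contains $cn$ independent uniform points from each $Q_k\times[-B,B]^q$. Lemma 3(b) therefore gives $\|r_\gamma\|_n\ge e^{-C_1a\ell}$ for all such $\gamma$. Taking $a=c_0A$ with $c_0<c_1/C_1$ proves the claim.

*Step 2: moderate risk forces low degree in $z$.*

Suppose that $R(\hat\gamma)\le n^b$. Then $\|h_{\hat\gamma}\|\le n^{b/2}$ by (2). Put $t=A^{3/8}$. By Lemma 1, $h_{\hat\gamma}$ is within $n^{-A}$ on $\Omega_t$ of some $h_1\in\mathcal P(C_2A,C_2A)$.

The density of $z$ is at least $n^{-Cb}$ on $\Omega_t$. Applying Lemma 3(a) in $v$ and Lemma 3(d) in $z$ gives $\sup_{\Omega_t}|h_1|\le n^{Cb}$. Since $A\cdot A^{1/8}/t=b$, Lemma 3(c) extends this bound, with a larger $C$, to complex $z$ with $|z_j|\le A^{1/8}\sqrt L$.

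Truncate $h_1$ at degree $bL$ in each $z_j$. By Cauchy's estimates, the error on $\Omega$ is at most $n^{Cb}(2\nu A^{-1/8})^{bL}$. We obtain $h_2\in W:=\mathcal P(C_2A,b)$ with
$$\sup_\Omega|h_{\hat\gamma}-h_2|\le n^{-(b\log A)/10}.\tag{9}$$

*Step 3: contradiction with the normal equations.*

Let $V=\mathcal P(c_0A/(2s),C_3b)$. We can choose $C_3$, independently of $A$, so that $\dim V>\dim W$ for large $n$. The total degrees in $V$ and $W$ are at most $CbL$ for large $n$. By Theorem 9, with probability at least $1-\eta-o(1)$ some $\phi\in V$ satisfies
$$\sup_\Omega|\phi|=1,\qquad\langle\phi,w\rangle_n=0\ \ (w\in W),\qquad|\langle\phi,\chi\rangle_n|\ge n^{-C_\eta b}.\tag{10}$$
By (3), Step 1 and Lemma 2(b),
$$|\langle\phi,r_{\hat\gamma}\rangle_n|\le\hat\gamma^{1/2}\|\phi e_N\|_{\mathcal H}+pn^{-A}\le n^{-c_0A/8}.$$
If (9) holds, then
$$|\langle\phi,\chi\rangle_n|\le|\langle\phi,r_{\hat\gamma}\rangle_n|+|\langle\phi,h_{\hat\gamma}-h_2\rangle_n|\le n^{-c_0A/8}+n^{-(b\log A)/10}.$$
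This contradicts (10) once $A$ is large enough in terms of $\eta$. ∎

### B.2 Supplementary Theorems

**Theorem 6.** *Let $q\ge1$ and $A>A^*$. There is $\delta>0$ such that w.h.p.*
$$|\beta_\gamma|\le n^{A/2-\delta}(1+\|h_\gamma\|)\qquad\text{for all }\gamma\ge\gamma_0 .$$

**Theorem 7.** *Let $q\ge1$, $A>0$ and $\kappa\in(0,1)$. Let $\hat f$ and $f^\circ$ be the sample and population ridge fits of $\chi$ at $\gamma_0$, without intercept. Then $g=\hat f-f^\circ$ satisfies w.h.p.*
$$\|g\|_n^2+\gamma_0\|g\|_{\mathcal H}^2\le n^{-\kappa+o(1)} .$$

**Theorem 8.** *Let $q\ge1$, $A>0$ and $\epsilon\in(0,1/4)$, and let $\mu$ be nondegenerate. Along an infinite sequence of sample sizes, $|\beta_{\gamma_0}|\ge n^{A/2-\epsilon}$ w.h.p.*

**Theorem 9.** *Let $q\ge1$ and $\eta\in(0,1)$. Let $V$ and $W$ be spaces of polynomials of total degree at most $d$ that contain the constants, with $\dim W<\dim V=n^{o(1)}$. With probability at least $1-\eta-o(1)$, some $\phi\in V$ satisfies*
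$$\sup_\Omega|\phi|=1,\qquad\langle\phi,w\rangle_n=0\ \ (w\in W),\qquad|\langle\phi,\chi\rangle_n|\ge n^{-1}e^{-C_\eta d}.$$

### B.3 Proofs of Supplementary Theorems

**Proof of Theorem 6.** We construct a function $\psi$ such that w.h.p.
$$\mathbb E\psi=1,\qquad\|\psi\|\le n^{A/2-\delta},\qquad\|\Sigma\psi\|_n\le n^{-A/2-\delta}.\tag{11}$$
This suffices, because (3) gives
$$\langle\psi,h_\gamma\rangle=\beta_\gamma+\langle\Sigma\psi,f_\gamma\rangle_{\mathcal H}=\beta_\gamma+\gamma^{-1}\langle\Sigma\psi,r_\gamma\rangle_n .$$

The function $\psi$ will depend only on the first noise feature. Fix $\kappa\in(1,A/A^*)$ and put $u=\xi/\sqrt{\kappa\omega L}$. W.h.p. $|u|\le1$ at every sample. Define $j_0$ by $\rho^{j_0}=n^{-A}$, and put $\alpha=\{A/(\kappa A^*)\}^{1/2}>1$. The recurrence in (4) becomes
$$u\varphi_j=\frac\alpha2\Big(\sqrt{(j+1)/j_0}\;\varphi_{j+1}+\sqrt{j/j_0}\;\varphi_{j-1}\Big).\tag{12}$$

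Let $T_d$ be the Chebyshev polynomial of even degree $d$, and write
$$S(w)=T_d\Big(\alpha\,\frac{w+w^{-1}}2\Big)=\sum_{|i|\le d,\ i\text{ even}}s_iw^i .$$
We need two properties of $S$.

First, every $s_i$ is positive. To see this, expand $T_d(\alpha x)=\sum_r(\alpha-1)^rx^rT_d^{(r)}(x)/r!$. Differentiation and multiplication by $x$ preserve nonnegativity of Chebyshev coefficients. The term $r=1$ contributes to every $s_i$, since $T_d'(x)=d(w^{d-1}+w^{d-3}+\dots+w^{1-d})$ at $x=(w+w^{-1})/2$.

Second, $S_1=S(\rho^{-1/2})$ and $S_2=S(\rho^{-1})$ satisfy $S_1^2\ge32S_2$ for large $d$. Indeed, with $t=(\rho^{1/2}+\rho^{-1/2})/2$,
$$S_1^2\ge\tfrac12T_d(2\alpha^2t^2-1),\qquad S_2=T_d\big(\alpha(2t^2-1)\big).$$
Both arguments exceed one, and the first exceeds the second by $(\alpha-1)(2\alpha t^2+1)>0$. Fix such a $d$.

By (12), $T_d(u)\varphi_j=\sum_is_{j,i}\varphi_{j+i}$, summed over even $|i|\le d$. Each $s_{j,i}$ is a fixed polynomial in the numbers $\sqrt{j'/j_0}$ with $|j'-j|\le d$, and it equals $s_i$ when they all equal one. So there is $\epsilon_0>0$ such that $s_i/2\le s_{j,i}\le2s_i$ whenever $|j/j_0-1|\le\epsilon_0$ and $n$ is large.

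Let $m=\lfloor\epsilon L\rfloor$, and choose an even $j$ with $\rho^{-j/2}(S_1/4)^m\asymp n^{A/2}$. Then $|j-j_0|\le Cm$. For small $\epsilon$, every index within $dm$ of $j$ lies in the range above. Consequently
$$T_d(u)^m\varphi_j=\sum_{i\text{ even}}a_i\varphi_{j+i},$$
where $a_i$ is within a factor $2^m$ of the coefficient of $w^i$ in $S(w)^m$. Put $\psi_0=\sum_ia_i\lambda_{j+i}^{-1}\varphi_{j+i}$. The triangle inequality, positivity of the $a_i$, and (5) give
$$\|\psi_0\|\le C\rho^{-j}(2S_2)^m,\qquad\mathbb E\psi_0\ge n^{-o(1)}\rho^{-j/2}(S_1/2)^m .$$
The function $\Sigma\psi_0$ equals $T_d(u)^m\varphi_j$ times a factor in $[0,1]$ from the other coordinates. Since $|T_d(u)|\le1$ at the samples, Markov's inequality gives $\|\Sigma\psi_0\|_n\le\|\varphi_j\|_n\le L$ w.h.p.

For $\psi=\psi_0/\mathbb E\psi_0$, the bound $S_2\le S_1^2/32$ and the choice of $j$ give
$$\|\psi\|\le n^{A/2+o(1)}2^{-m},\qquad\|\Sigma\psi\|_n\le n^{-A/2+o(1)}2^{-m}.$$
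This is (11) with $\delta=\epsilon/2$. ∎

**Proof of Theorem 7.** Put $r=\chi-f^\circ$ and $\Delta^2=\|g\|_n^2+\gamma_0\|g\|_{\mathcal H}^2$. Subtracting the two normal equations gives
$$\Delta^2=\langle r,g\rangle_n-\langle r,g\rangle.\tag{13}$$

Let $u_j$ be an orthonormal eigenbasis of $\Sigma_\mu$, with eigenvalues $t_j\in(0,1]$, and write $\chi=\sum_j\chi_ju_j$. Since $\Sigma$ is a tensor product,
$$r(v,z)=\sum_j\chi_ju_j(v)r_j(z).$$
Here $r_j=1-f_j$, and $f_j$ is the population ridge fit of $1$ in the variable $z$ with parameter $\gamma_0/t_j\ge\gamma_0$. Comparison with $e_N$ gives, uniformly in $j$,
$$\|r_j\|^2+(\gamma_0/t_j)\|f_j\|_{\mathcal H}^2\le n^{o(1)}\gamma_0/t_j .$$
It follows that
$$t_j\|r_j\|^2\le n^{o(1)}\gamma_0,\qquad\sup_z\int r(v,z)^2\,d\mu(v)\le n^{o(1)}.\tag{14}$$
We split (13) using the set $D$ of Lemma 4.

*Outside $D$.* By (14) and Markov's inequality, w.h.p.
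$$|\langle r1_{D^c},g\rangle_n|\le n^{-\kappa/2+o(1)}\Delta .$$
Write $g=\sum_ju_j(v)g_j(z)$. For every $z$ we have $\sum_jg_j(z)^2/t_j\le\|g\|_{\mathcal H}^2$. Hence
$$|\langle r1_{D^c},g\rangle|\le\Big(\sum_j\chi_j^2t_j\|r_j\|^2\Big)^{1/2}\mathbb P(D^c)^{1/2}\|g\|_{\mathcal H}\le n^{-\kappa/2+o(1)}\Delta .$$

*Inside $D$.* Since $\|g\|_{\mathcal H}\le2n^{A/2}$, Lemma 1 places $g1_D$ uniformly within $1/n$ of some $F\in\mathcal F$. Lemma 4(b) gives $\|F\|\le2\Delta+2/n$. For an orthonormal basis $F_l$ of $\mathcal F$, Lemma 4(a) and (14) give $\mathbb Er^2F_l^2\le n^{o(1)}$. So w.h.p.
$$\sum_l\big(\langle r,F_l\rangle_n-\langle r,F_l\rangle\big)^2\le n^{-1+o(1)} .$$
The contribution of $D$ to (13) is therefore at most $n^{-1/2+o(1)}\Delta+n^{-1+o(1)}$.

Altogether, $\Delta^2\le n^{-\kappa/2+o(1)}\Delta+n^{-1+o(1)}$, which proves the claim. ∎

**Proof of Theorem 8.** Put $G(\gamma)=\langle1,(\Sigma+\gamma)^{-1}\chi\rangle$.

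*Noise features preserve nondegeneracy.* For $q=1$, expansion in the $\varphi_j$ and (5) give
$$G(\gamma)=\frac{m_0^2}{1-\rho}\sum_{i\ge0}\binom{2i}i4^{-i}\,G_\mu\Big(\frac{\gamma}{(1-\rho)\rho^{2i}}\Big).$$
The coefficients are those of $(1-t)^{-1/2}$. Convolution with the absolutely summable coefficients of $(1-t)^{1/2}$ inverts the relation. All rearrangements are valid because $|G_\mu(\gamma)|\le1/\gamma$. A bound $|G(\gamma)|\le C\gamma^{-b}$ for all $\gamma$ would thus imply one for $G_\mu$. Adding one noise feature at a time, we find for every $q$ and every $b\in(0,1/2)$ that $\gamma^b|G(\gamma)|$ is unbounded as $\gamma\to0$.

*Passing to $\gamma=n^{-A}$.* Comparison with $e_N$ gives
$$\gamma|G'(\gamma)|\le\|(\Sigma+\gamma)^{-1}1\|\le\gamma^{-1/2-o(1)}.$$
So $G$ varies by at most $n^{A/2-1+o(1)}$ between $(n+1)^{-A}$ and $n^{-A}$. Hence $|G(\gamma_0)|\ge n^{A/2-\epsilon/2}$ for infinitely many $n$.

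*Passing to the sample.* Minimizing $J_{\gamma_0}$ first over $f$ and then over $\beta$ gives $\beta_{\gamma_0}=\hat G/\hat E$, where
$$\hat G=\langle1,(\mathbf K/n+\gamma_0)^{-1}\chi\rangle_n,\qquad\hat E=\min_{f\in\mathcal H}\big\{\gamma_0^{-1}\|1-f\|_n^2+\|f\|_{\mathcal H}^2\big\}.$$
Choose $e_N$ as in Lemma 2(a) with accuracy $n^{-A-1}$. Then $0<\hat E\le n^{o(1)}$ w.h.p. In the notation of Theorem 7, the normal equations give
$$\hat G=\gamma_0^{-1}\langle1,\chi-\hat f\rangle_n=\langle e_N,\hat f\rangle_{\mathcal H}+o(1),\qquad G(\gamma_0)=\langle e_N,f^\circ\rangle_{\mathcal H}+o(1).$$
Theorem 7 with $\kappa=1/2$ yields $|\hat G-G(\gamma_0)|\le n^{A/2-1/4+o(1)}$ w.h.p. The claim follows. ∎

**Proof of Theorem 9.** Let $\mathcal B_k=Q_k\times[-\nu\sqrt{L/q},\nu\sqrt{L/q}]^q$. This box occupies a fixed fraction of $\Omega$. For large $n$, the law of $x$ dominates $n^{-1/2}$ times the uniform law on $\mathcal B_k$. Represent the law as a mixture, and call a sample *marked* if it comes from one of these two uniform components. W.h.p. each group has at least $n^{1/3}$ marked samples. Condition on the marks, the labels $\chi_i$, and the unmarked samples.

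Take bases $(\phi_a)$ of $V$ and $(w_b)$ of $W$. Let $m$ be the largest rank of the matrix $\big(\sum_i\phi_a(x_i)w_b(x_i)\big)_{a,b}$ over all positions of the marked samples. Then $1\le m<\dim V$. Choose an $m\times m$ minor that is not identically zero, and one further row. Collect the corresponding basis functions in vectors $\boldsymbol\phi(x)\in\mathbb R^{m+1}$ and $\mathbf w(x)\in\mathbb R^m$. Define
$$\phi(x)=\det\Big[\sum_i\boldsymbol\phi(x_i)\mathbf w(x_i)^\top,\ \boldsymbol\phi(x)\Big]\in V .$$
The chosen minor is, up to sign, a coefficient of $\phi$, so $\phi\ne0$ almost surely. All minors of order $m+1$ vanish, so $\langle\phi,w\rangle_n=0$ for every $w\in W$. Put
$$\Delta=\sum_i\chi_i\phi(x_i)=\det\Big[\sum_i\boldsymbol\phi(x_i)\big(\mathbf w(x_i)^\top,\chi_i\big)\Big].$$

Fix a marked index $j$ in group 2, and let $i$ be a marked index in group 1. Each sample contributes a rank-one term to the last matrix. With the labels held fixed, $\Delta$ is therefore a polynomial of degree at most $4d$ in $(x_i,x_j)$. By Lemma 3(a), with probability at least $1-\eta/2$ its supremum over $\Omega^2$ is at most $e^{C_\eta d}$ times its observed absolute value.

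Exchanging the positions $x_i$ and $x_j$ leaves $\phi$ unchanged, and replaces $\Delta$ by $\Delta-\phi(x_i)+\phi(x_j)$. On the event above, after increasing $C_\eta$,
$$|\phi(x_i)-\phi(x_j)|\le e^{C_\eta d}|\Delta| .$$
By Markov's inequality, with probability at least $1-\eta$ this holds for at least half of the marked $i$ in group 1. Lemma 3(b), applied to $\phi-\phi(x_j)\in V$, then gives
$$\sup_\Omega|\phi-\phi(x_j)|\le e^{C_\eta d}|\Delta|$$
with a larger constant. Since $\sum_i\phi(x_i)=0$, the polynomial $\phi$ vanishes somewhere in $\Omega$. Hence $\sup_\Omega|\phi|\le2e^{C_\eta d}|\Delta|$, and normalizing $\phi$ completes the proof. ∎

## C Supplementary Lemmas

**Lemma 1.** *Let $K\ge1$, $t>0$ and $a=C(K+t^2)$. For large $n$ there is a linear map $f\mapsto\tilde f$ from $\mathcal H$ to $\mathcal P(a,a)$ with $\sup_{\Omega_t}|f-\tilde f|\le n^{-K}\|f\|_{\mathcal H}$. On $[-B,B]^p$, total degree $CK\ell$ gives the same accuracy.*

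*Proof.* The orthonormal basis of $\mathcal H$ shows that $f$ is entire and that $|f(x+ix')|\le e^{\|x'\|_2^2}\|f\|_{\mathcal H}$. On the polydisc $|v_j|\le\sqrt L$, $|z_j|\le et\sqrt L$, it is therefore bounded by $n^{s+qe^2t^2}\|f\|_{\mathcal H}$. By Cauchy's estimates, the Taylor terms on $\Omega_t$ gain a factor $B/\sqrt L$ per degree in $v$, and $1/e$ per degree in $z$. Since $(B/\sqrt L)^{a\ell}=n^{-a/2+o(1)}$, truncating the series gives the first claim. For the second, use radius $\sqrt L$ in every coordinate. ∎

**Lemma 2.** *Let $e_N(x)=\prod_{j\le p}\big\{e^{-x_j^2/2}\sum_{i<N}(x_j^2/2)^i/i!\big\}$.*

*(a) For every $K$ there is $N=O(L)$ such that $\|1-e_N\|\le n^{-K}$, $\sup_\Omega|1-e_N|\le n^{-K}$ and $\|e_N\|_{\mathcal H}\le n^{o(1)}$.*

*(b) Let $A\ge\max(2,b,16\nu^2)$ and $N=\lceil AL\rceil$. If $\phi\in\mathcal P(a,b)$ and $\sup_\Omega|\phi|\le1$, then for large $n$*
$$\sup_\Omega|\phi-\phi e_N|\le pn^{-A},\qquad\|\phi e_N\|_{\mathcal H}^2\le n^{sa+Cb\log A+o(1)} .$$

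*Proof.* Each factor of $e_N$ is a Poisson probability, so $0\le e_N\le1$. The Chernoff bound gives $1-e_N(x)\le pe^{-N}$ when $\|x\|_\infty^2\le N/4$.

In one dimension, for $m\le N$, the orthonormal basis gives
$$\|x^me_N\|_{\mathcal H}^2=\sum_{i<N}\frac{(m+2i)!}{4^i\,i!^2}\le\sum_{i<N}\frac{(m+2i)!}{(2i)!}\le N(3N)^m .$$
Norms multiply over coordinates. Together with the gaussian tail bound, this proves (a).

For (b), expand $\phi$ in monomials of $v/B$ and $z/(2\nu\sqrt L)$. By Lemma 3(c) and Cauchy's estimates, each coefficient is at most $e^{sa\ell+qbL}$. Each monomial times $e_N$ has squared norm at most $N^p(3N)^{sa\ell}(CA)^{qbL}$, and there are $n^{o(1)}$ monomials. ∎

**Lemma 3.** *Let $Q\subset Q'$ be boxes of fixed dimension with bounded volume ratio, and let $\phi$ be a polynomial of total degree at most $d$, where $d\ge1$.*

*(a) For $\eta\in(0,1)$, we have $|\phi|\ge(c\eta)^d\sup_{Q'}|\phi|$ outside a fraction $\eta$ of $Q$.*

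*(b) Take $m\to\infty$ independent uniform points in $Q$, and a space of such polynomials of dimension $o(m)$. W.h.p., every member satisfies $|\phi|\ge c^d\sup_{Q'}|\phi|$ at more than $3m/4$ of the points.*

*(c) In one variable, $|\phi(\zeta)|\le e^{d|\zeta|}\sup_{[-1,1]}|\phi|$ for all $\zeta\in\mathbb C$.*

*(d) On a ball or cube in $\mathbb R^q$, $\sup\phi^2$ is at most $Cd^{2q}$ times the average of $\phi^2$.*

*Proof.* The inequality of [4] states that $\sup_{Q'}|\phi|\le(4r|Q'|/|E|)^d\sup_E|\phi|$ for every measurable $E\subset Q'\subset\mathbb R^r$ of positive volume. Applying it to a sublevel set of $|\phi|$ gives (a).

Each sublevel set is an intersection of two halfspaces in the values of the basis functions. These sets thus have VC dimension $o(m)$, and the VC uniform law of large numbers gives (b) from (a).

Part (c) follows from the Bernstein–Walsh inequality [3], since $|\zeta\pm\sqrt{\zeta^2-1}|\le|\zeta|+\sqrt{1+|\zeta|^2}\le e^{|\zeta|}$.

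For (d), rescale to the unit ball or cube, where the Markov inequality gives $\|\nabla\phi\|_2\le Cd^2\sup|\phi|$. Then $|\phi|$ is at least half its supremum on a fraction $cd^{-2q}$ of the domain. ∎

**Lemma 4.** *Fix $\kappa\in(0,1)$ and $a>0$. Let $D=\{\|z\|_2^2\le2\kappa\nu^2L\}$, so that $\mathbb P(D^c)\le n^{-\kappa+o(1)}$. Let $\mathcal F$ consist of the functions $\{\phi_1\chi+\phi_2(1-\chi)\}1_D$ with $\phi_1,\phi_2\in\mathcal P(a,a)$.*

*(a) Uniformly in $F\in\mathcal F$ and $z$, we have $\sup_{v\in\mathcal V}F(v,z)^2\le n^{o(1)}\int F(v,z)^2\,d\mu(v)$.*

*(b) W.h.p., $\big|\|F\|_n^2-\|F\|^2\big|\le n^{-(1-\kappa)/3}\|F\|^2$ for all $F\in\mathcal F$.*

*Proof.* Part (a) follows from Lemma 3(a) on $Q_1$ and $Q_2$, because the degree in $v$ is $O(\ell)$.

The density of $z$ is at least $cn^{-\kappa}$ on $D$. By (a) and Lemma 3(d), $\sup F^2\le n^{\kappa+o(1)}\|F\|^2$. Let $\hat\Gamma$ be the empirical Gram matrix of an orthonormal basis $F_l$ of $\mathcal F$. Then
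$$\mathbb E\|\hat\Gamma-I\|_F^2\le n^{-1}\sum_{l,l'}\mathbb EF_l^2F_{l'}^2\le n^{\kappa-1+o(1)},$$
and Markov's inequality gives (b). ∎

**Lemma 5.** *The GCV choice of Section 4.2 satisfies w.h.p.*
$$\|r_{\hat\gamma}\|_n^2\le\|r_{\gamma_0}\|_n^2+n^{-1+o(1)},\qquad|\beta_{\hat\gamma}-\beta_{\gamma_0}|\le n^{(A-1)/2+o(1)} .$$

*Proof.* Apply Lemma 1 on $\Omega$ with $K=A+1$. All but $n^{o(1)}$ eigenvalues of $\mathbf K$, and hence of $M$, are then at most $n^{1-2K}$. Thus $\mathrm{df}(\gamma_0)\le n^{o(1)}$. The inequalities $R_{\rm emp}(\hat\gamma)\le\mathrm{GCV}(\hat\gamma)\le\mathrm{GCV}(\gamma_0)$ give the first claim.

Since $\hat\gamma\ge\gamma_0$, we have $\|f_{\hat\gamma}\|_{\mathcal H}\le\|f_{\gamma_0}\|_{\mathcal H}$. Expanding the quadratic $J_{\gamma_0}$ at its minimizer gives
$$\gamma_0\|f_{\hat\gamma}-f_{\gamma_0}\|_{\mathcal H}^2\le J_{\gamma_0}(h_{\hat\gamma})-J_{\gamma_0}(h_{\gamma_0})\le n^{-1+o(1)} .$$
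Finally, (3) gives $|\beta_{\hat\gamma}-\beta_{\gamma_0}|\le\|f_{\hat\gamma}-f_{\gamma_0}\|_{\mathcal H}$. ∎
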